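# Convex Majorants and Smooth Substitutes for Lipschitz Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask when a Lipschitz function or mapping can be replaced by a strictly differentiable one at points where it has only a Gâteaux derivative. A Lipschitz mapping from a separable Banach space into any Banach space, if Gâteaux differentiable almost everywhere for a finite Borel measure, coincides off a set of arbitrarily small measure with an everywhere strictly Gâteaux differentiable mapping having almost the same Lipschitz constant. For real-valued functions and nondegenerate Gaussian measures, the substitute can always be chosen continuously Fréchet differentiable if and only if the dual space is separable. At a single point, Ioffe's lemma on convex majorants extends to Gâteaux derivatives of Lipschitz functions if and only if the space is separable. We also answer Ioffe's question about the radius of regularity of convex multifunctions.

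**Key words:** Asplund space • Convex majorant • Gaussian measure • Lusin property • Radius of regularity • Strict differentiability • Viscosity subdifferential

**Mathematics Subject Classifications (2020):** Primary 46G05, 49J50; Secondary 46B22, 49J52, 49J53.

## 1 Introduction

Many arguments of variational analysis need strict differentiability. Ioffe [13, Lemma 19.29] showed that for cost functions and inequality constraints it comes free: a function that is Fréchet differentiable at a point has a convex local majorant that touches it there and is strictly differentiable there. He pointed out that equality constraints are a different matter.

In infinite dimensions, however, the derivative that a Lipschitz function can be expected to have is the Gâteaux derivative. There is even an equivalent norm on $\ell_2$ whose points of Fréchet differentiability form a null set for every nondegenerate Gaussian measure [17]. So we ask: *can a Lipschitz function or mapping be replaced by a strictly differentiable one, with no change of values or derivatives, where it is merely Gâteaux differentiable?* We consider first one point and then sets of almost full measure.

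The second section collects the background. In the third we prove that the lemma on convex majorants holds for Gâteaux derivatives of Lipschitz functions exactly in separable spaces (Theorem 2). These are also exactly the spaces in which the Dini and viscosity subdifferentials of Lipschitz functions coincide. The gap between Gâteaux and Fréchet derivatives of convex functions then yields the example requested in [13, Remark 19.27]: a convex multifunction whose radius of regularity exceeds its modulus of surjection. Such examples exist precisely when the range space is infinite dimensional (Theorem 5).

The last two sections contain the main results. In the fourth we pass to mappings, for which majorants make no sense. Let $F$ be a Lipschitz mapping from a separable Banach space into an arbitrary one, Gâteaux differentiable almost everywhere for some finite Borel measure. We make $F$ strictly Gâteaux differentiable everywhere by changing it on a set of arbitrarily small measure, with an arbitrarily small increase of the Lipschitz constant (Theorem 7).

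In the fifth section we obtain more for real-valued functions and nondegenerate Gaussian measures. *If the dual space is separable, every Lipschitz function coincides with a continuously Fréchet differentiable function off a set of arbitrarily small measure.* This holds although the function itself may be Fréchet differentiable almost nowhere. The property characterizes Asplund spaces among separable spaces (Theorem 9), and for an individual function there is an exact criterion in every separable space (Theorem 8). In $\mathbb R^n$, Theorems 7 and 8 reduce to the classical consequence of the theorems of Rademacher and Whitney [11, 3.1.16].

Earlier work and the origins of the techniques are discussed in the comments that close Sections 3–5.

**Notation.** $X$ and $Y$ are nonzero real Banach spaces, and $B$ is the closed unit ball of the space in question. $F'(x)$ denotes the Gâteaux derivative, and $C^1$ always means continuously *Fréchet* differentiable. We write $\alpha^+=\max\{\alpha,0\}$ and $\alpha^-=(-\alpha)^+$. Real-valued Lipschitz functions on subsets are extended to the whole space, with the same constant, whenever convenient.

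## 2 Preliminaries

### 2.1 Derivatives and Subdifferentials

A mapping $F$ is *strictly Gâteaux differentiable* at $\bar x$ if it is Gâteaux differentiable there and, for every $h$,
$$t^{-1}(F(x+th)-F(x))\to F'(\bar x)h\qquad\text{as }x\to\bar x,\ t\downarrow0 .$$
We call $F$ *Gâteaux smooth* on an open set if it is locally Lipschitz and Gâteaux differentiable there, and $x\mapsto F'(x)h$ is norm continuous for every $h$. Such a mapping is strictly Gâteaux differentiable at every point of the set. We use three elementary facts.

- A continuous convex function with a single-valued subdifferential is Gâteaux smooth.
- A Lipschitz mapping is Gâteaux smooth if it has continuous derivatives along each vector of a sequence with dense span.
- Pointwise convergence of equi-Lipschitz functions is uniform on compact sets.

For a locally Lipschitz $f$, the *Dini subdifferential* is
$$\partial_Df(x)=\Big\{x^*:\ \langle x^*,h\rangle\le\liminf_{t\downarrow0}t^{-1}(f(x+th)-f(x))\ \ \forall h\Big\}.$$
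The *viscosity subdifferential* $\partial_vf(x)$ consists of all $\varphi'(x)$ such that $\varphi$ is Gâteaux smooth near $x$ and $f-\varphi$ has a local minimum at $x$. Clearly $\partial_vf(x)\subset\partial_Df(x)$.

When $X$ is separable, we fix a sequence $(h_k)$ with dense span and $\sum\|h_k\|\le1$, and set
$$K=\Big\{\sum t_kh_k:\ |t_k|\le1\Big\}.$$
This is a compact convex symmetric subset of $B$.

The next lemma is a variant of the one-dimensional core of [13, Lemma 19.29].

**Lemma 1.** *Let $0\le\omega(r)\le Cr$ for $r\ge0$, and let $\omega(r)=o(r)$ as $r\downarrow0$. Then there is a convex $C^1$ function $\kappa$ on $[0,\infty)$ with $\kappa(0)=\kappa'(0)=0$ and $\kappa(r)\ge\omega(r)+r^2$.*

*Proof.* Set $\theta(s)=\sup_{0<r\le s}\omega(r)/r$ and
$$\kappa(r)=r^2+2\int_0^r\!\!\int_2^3\theta(\tau s)\,d\tau\,ds .$$
The inner integral is continuous and nondecreasing in $s$, tends to zero with $s$, and is at least $\theta(r)$ for $s\ge r/2$. ■

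### 2.2 Gaussian Measures

All Gaussian measures in this paper are Borel measures on a separable space. They are centered and *nondegenerate*, which means that every nonzero $x^*\in X^*$ has positive variance.

For such a measure $\mu$ there is a biorthogonal system $(e_k,e_k^*)$ in $X\times X^*$ with the following properties [4, Chap. 3]. The $e_k^*$ are independent standard normal variables, the span of the $e_k$ is dense, and
$$P_nx=\sum_{k\le n}\langle e_k^*,x\rangle e_k\to x\qquad\text{a.e. and in }L^1(\mu;X).$$
In particular $P_nx$ and $x-P_nx$ are independent. If $\dim X<\infty$, the system is finite, which affects only the notation.

A space $Y$ has the *Radon–Nikodým property* if and only if every Lipschitz curve $\mathbb R\to Y$ is differentiable almost everywhere. In that case every Lipschitz mapping $X\to Y$ is Gâteaux differentiable $\mu$-a.e. [3, Theorems 5.21 and 6.42].

We shall also need the following observation.

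**(D)** *If locally Lipschitz mappings $F$ and $G$ coincide on a Borel set $A$, then at $\mu$-almost every point of $A$ the derivative of $F-G$ along each $e_k$ exists and is zero.*

Indeed, by Fubini's theorem almost every $x\in A$ is a density point of $A$ on the line $x+\mathbb Re_k$.

## 3 Convex Majorants

### 3.1 The Role of Separability

**Theorem 2.** *The following properties of a Banach space $X$ are equivalent.*

(a) *$X$ is separable.*

(b) *If $f$ is Lipschitz near $\bar x$ and Gâteaux differentiable at $\bar x$, then there is a convex, Lipschitz and Gâteaux smooth $\varphi$ on $X$ with $\varphi(\bar x)=f(\bar x)$, $\varphi'(\bar x)=f'(\bar x)$ and $\varphi\ge f$ near $\bar x$.*

(c) *Every $f$ as in* (b) *has a local majorant $\varphi$, convex or not, that is strictly Gâteaux differentiable at $\bar x$ and satisfies $\varphi(\bar x)=f(\bar x)$.*

(d) *$\partial_vf=\partial_Df$ for every locally Lipschitz function $f$ on $X$.*

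We begin with the positive part.

**Lemma 3.** *Let $X$ be separable, let $f$ be $L$-Lipschitz on $X$, and let $x^*\in X^*$ satisfy*
$$\limsup_{t\downarrow0}t^{-1}(f(\bar x+th)-f(\bar x))\le\langle x^*,h\rangle\qquad\forall h\in X .$$
*Then there is a convex, $L$-Lipschitz and Gâteaux smooth $\varphi\ge f$ with $\varphi(\bar x)=f(\bar x)$ and $\varphi'(\bar x)=x^*$.*

*Proof.* Assume that $\bar x=0$ and $f(0)=0$. Define $T:\ell_2\to X$ by $Tv=\sum v_kh_k$. Then $T^*$ is injective and $T(B)\subset K$. Since $K$ is compact,
$$\omega(r)=\sup_{\|v\|\le r}\big(f(Tv)-\langle x^*,Tv\rangle\big)=o(r).$$
Take $\kappa$ from Lemma 1 and set $q(v)=\langle x^*,Tv\rangle+\kappa(\|v\|)$. This function is convex, coercive and differentiable on $\ell_2$. Moreover $q\ge f\circ T$, $q(0)=0$ and $q'(0)=T^*x^*$. Put
$$\varphi(x)=\min_{v\in\ell_2}\big(q(v)+L\|x-Tv\|\big).$$
The minimum is attained, and $\varphi$ is convex and $L$-Lipschitz. From $f(x)\le f(Tv)+L\|x-Tv\|$ we get $\varphi\ge f$. Hence $\varphi(0)=0$, with the minimum attained at $v=0$.

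Let $p\in\partial\varphi(x)$ and let $v$ be a minimizer for $x$. Then
$$\langle p,Tw\rangle\le\varphi(x+Tw)-\varphi(x)\le q(v+w)-q(v)\qquad\forall w\in\ell_2,$$
so $T^*p=q'(v)$. This determines $p$ uniquely, and for $x=0$ it gives $p=x^*$. ■

*Proof of Theorem 2.* Lemma 3 shows that (a) implies (b) and, when applied to $-f$, that (a) implies (d). Clearly (b) implies (c), and so does (d) applied to $-f$. It remains to disprove (c) in a nonseparable space.

1. **The function.** By Riesz's lemma and transfinite induction, choose unit vectors $x_\alpha$, $\alpha<\omega_1$, each at distance at least $1/2$ from the span of its predecessors. For $\alpha<\beta$ set $u_{\alpha\beta}=x_\alpha+x_\beta$. These vectors have norms in $[1/2,2]$ and mutual distances at least $1/2$. For every $\beta$ choose an injection $n_\beta:\{\alpha:\alpha<\beta\}\to\{1,2,\dots\}$, put $t_{\alpha\beta}=1/n_\beta(\alpha)$, and define
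$$f(x)=\sup_{\alpha<\beta}\Big(\tfrac15t_{\alpha\beta}-\|x-t_{\alpha\beta}u_{\alpha\beta}\|\Big)^+ .$$
Then $f$ is nonnegative and $1$-Lipschitz, and $f(0)=0$.

2. **Its derivative.** Let $\|h\|=1$. If the term with indices $\alpha,\beta$ is positive at $sh$, then $\lambda=s/t_{\alpha\beta}$ satisfies $\|\lambda h-u_{\alpha\beta}\|<1/5$. Hence $3/10<|\lambda|<11/5$, and values of $\lambda$ belonging to different pairs differ by more than $1/10$. So only finitely many terms are positive somewhere on $\mathbb Rh$, and each of them vanishes near the origin. Thus $f(sh)=0$ for small $|s|$, and $f'(0)=0$.

3. **Absence of a majorant.** Let $\varphi$ be as in (c), with $\bar x=0$. It has a local minimum at zero, so $\varphi'(0)=0$. For every $\alpha$ there is therefore an integer $m$ such that $\varphi\ge f$ on $(2/m)B$ and
$$\varphi(x+tx_\alpha)-\varphi(x)<t/10\qquad\text{if }\|x\|\le1/m,\ 0<t\le1/m .$$
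One $m$ serves all $\alpha$ in some uncountable set $\Gamma$. Take $\beta\in\Gamma$ with infinitely many predecessors in $\Gamma$. For one of them, say $\alpha$, we have $t=t_{\alpha\beta}\le1/m$. Applying the inequality twice gives $\varphi(tu_{\alpha\beta})<t/5\le f(tu_{\alpha\beta})$, a contradiction. ■

Lemma 3 also applies to infinite families of constraints, which need not be differentiable.

**Corollary 4.** *Let $X$ be separable. Let the functions $f_i$, $i\in I$, be $L$-Lipschitz on a common neighborhood of $\bar x$, and let $p_i$ be $L$-Lipschitz sublinear functions such that*
$$\limsup_{t\downarrow0}\ \sup_{i\in I}\Big(\frac{f_i(\bar x+th)-f_i(\bar x)}t-p_i(h)\Big)\le0\qquad\forall h\in X.$$
*Then there is a convex Gâteaux smooth $\psi$ with $\psi(0)=0$ and $\psi'(0)=0$ such that, on one neighborhood of zero,*
$$f_i(\bar x+x)\le f_i(\bar x)+p_i(x)+\psi(x)\qquad\forall i\in I .$$

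*Proof.* Apply Lemma 3, with $x^*=0$, to $x\mapsto\sup_i\big(f_i(\bar x+x)-f_i(\bar x)-p_i(x)\big)$. ■

### 3.2 The Radius of Regularity of Convex Multifunctions

Let $F:X\rightrightarrows Y$ have a closed convex graph containing the reference point $(0,0)$, and let $S$ be the support function of the graph. By [13, Proposition 19.15 and Theorem 19.16], the modulus of surjection of $F$ at this point is
$$\begin{aligned}\operatorname{sur}F&=\lim_{t\downarrow0}\ t^{-1}\sup\{r\ge0:\ rB\subset\operatorname{cl}F(tB)\}\\&=\lim_{t\downarrow0}\ \inf\{\|x^*\|+t^{-1}S(x^*,y^*):\ x^*\in X^*,\ \|y^*\|=1\}.\end{aligned}\tag{1}$$
The *radius of regularity* $\operatorname{rad}F$ is the infimum of the norms of bounded linear operators $A$ with $\operatorname{sur}(F+A)=0$. We always have $\operatorname{rad}F\ge\operatorname{sur}F$ [13, Proposition 19.24].

**Theorem 5.** *If $\dim Y<\infty$, then $\operatorname{rad}F=\operatorname{sur}F$ for every $F$ as above. If $\dim Y=\infty$, there is such an $F$ with $\operatorname{sur}F=1$ and $\operatorname{rad}F=\infty$.*

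*Proof.* Let $\dim Y<\infty$. We may assume that $r=\operatorname{sur}F<\infty$. By (1) and weak\* compactness there is a pair with $\|x^*\|\le r$, $\|y^*\|=1$ and $S(x^*,y^*)=0$. Take a unit vector $y$ with $\langle y^*,y\rangle=1$ and set $Ax=\langle x^*,x\rangle y$. Then $\|A\|\le r$, and $y^*$ is nonpositive on the range of $F+A$. Hence $\operatorname{sur}(F+A)=0$.

Let $\dim Y=\infty$. By the Josefson–Nissenzweig theorem [8, Chap. XII], there is a weak\* null sequence of unit vectors $y_n^*$. The function
$$\varphi(y)=\sup_n\big(\langle y_n^*,y\rangle-1/n\big)^+$$
is convex and $1$-Lipschitz. It satisfies $\varphi(ty)=o(t)$ for each $y$, while $\sup_{rB}\varphi=r$ for all $r>0$. Choose unit vectors $e\in X$ and $e^*\in X^*$ with $\langle e^*,e\rangle=1$, and define
$$F(x)=\{y:\ \varphi(y)\le\langle e^*,x\rangle\}.$$
Then $F(tB)=\{\varphi\le t\}$, so $\operatorname{sur}F=1$. For any $A$ and small $t$, the set $(F+A)(te)$ contains the ball of radius $t-\varphi(-tAe)=t-o(t)$ around zero. Thus $\operatorname{sur}(F+A)\ge1$ for all $A$. ■

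### 3.3 Comments

Viscosity subdifferentials for general bornologies were studied by Borwein and Zhu [7]. To our knowledge, the question whether $\partial_vf$ can be smaller than $\partial_Df$ for a Lipschitz function on a Hilbert space goes back to Borwein (cf. [5]). By Theorem 2, it cannot in $\ell_2$, and it can in every nonseparable Hilbert space. Transferring smoothness from $\ell_2$ by an operator with dense range is a classical device, and so is the use of the injections $n_\beta$. Corollary 4 is the counterpart of [13, Corollary 19.30].

The finite dimensional radius theorem is due to Dontchev, Lewis and Rockafellar [9]. Gfrerer and Kruger [12] proved it for Lipschitz perturbations in Asplund spaces. Theorem 5 shows that linear perturbations do not suffice, even for a convex multifunction from $\mathbb R$ into $\ell_2$. The first half of its proof follows [13, Theorem 19.26]. Functions like $\varphi$ in the second half were used by Borwein and Fabian [6].

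## 4 Gâteaux Smooth Substitutes for Mappings

In this section $X$ is separable and $Y$ is an arbitrary Banach space.

### 4.1 Substitutes on a Compact Set

**Theorem 6.** *Let $F:X\to Y$ be $L$-Lipschitz and Gâteaux differentiable at the points of a nonempty compact set $E$, with*
$$\lim_{t\downarrow0}\ \sup_{a\in E}\Big\|\frac{F(a+th)-F(a)}t-F'(a)h\Big\|=0\qquad\forall h\in X.\tag{2}$$
*Then for every $\varepsilon>0$ there is a Gâteaux smooth $(L+\varepsilon)$-Lipschitz mapping $G:X\to Y$ such that $\|G-F\|\le\varepsilon$ on $X$, and $G=F$, $G'=F'$ on $E$.*

Lipschitz mappings into $Y$ need not have Lipschitz extensions, so we build $G$ from averages of $F$ itself. Near $E$ we average along $K$ on a scale that is large compared with the distance from $E$ in the remaining directions. Lemma 1 relates the two scales.

*Proof.* We may assume that $L=1$. By (2), $a\mapsto F'(a)h$ is continuous on $E$ for every $h$.

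1. **Averaging.** Let $\theta$ be a smooth even probability density supported in $[-1,1]$, and let $c=\int|\theta'|$. Let $\nu$ be the law of $\sum\eta_kh_k$, where the $\eta_k$ are independent with density $\theta$. For a Lipschitz mapping $\Phi$ and $r>0$ set
$$M_r\Phi(x)=\int_K\Phi(x+rv)\,d\nu(v).$$
The operator $M_r$ fixes continuous affine mappings, and it does not increase Lipschitz constants with respect to any equivalent norm on $X$.

   The derivative of $M_r\Phi$ along $h_k$ is $r^{-1}\int\Phi(x+rv)\,d\nu_k(v)$. Here $\nu_k$ is the signed measure obtained by replacing the density of $\eta_k$ with $-\theta'$. Hence $M_r\Phi$ is Gâteaux smooth, and
$$\|(M_r\Phi)'(x)h_k\|\le\frac cr\sup_{x+rK}\|\Phi\|.\tag{3}$$

2. **Neighborhoods of $E$.** By (2) and compactness of $K$,
$$\omega(r)=\sup\{\|F(a+v)-F(a)-F'(a)v\|:\ a\in E,\ v\in2rK\}=o(r).$$
Take $\kappa$ from Lemma 1, and set $r_j=2^{-j}\varepsilon$ and $b_j=\kappa(r_j)$ for $j\ge0$. Then $b_j/r_j\to0$, and convexity gives $0<b_{j+1}\le b_j/2$.

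   Let $|\cdot|_j$ be the equivalent norm with unit ball $D_j=r_jK+b_jB$, and let $d_j$ be the distance to $E$ in this norm. Since $D_{j+1}\subset\frac12D_j$, the closed sets
$$W_j=E+D_j=\{d_j\le1\}$$
decrease to $E$, and $W_{j+1}\subset\{d_j\le1/2\}$.

   Let $\chi$ equal $1$ on $[0,5/8]$, vanish on $[7/8,\infty)$ and be affine in between. Put $\psi_j=M_{r_j/16}(\chi\circ d_j)$. This Gâteaux smooth function takes values in $[0,1]$, equals $1$ on a neighborhood of $W_{j+1}$ and vanishes outside $W_j$. It is $4$-Lipschitz for $|\cdot|_j$, so
$$\|\psi_j'(x)\|\le4/b_j,\qquad|\langle\psi_j'(x),h_k\rangle|\le4/r_j .\tag{4}$$

3. **Estimates on $W_j$.** Let $x\in W_j$. Choose $a\in E$ with $x-a\in D_j$, and put $A(z)=F(a)+F'(a)(z-a)$. The mapping $F-A$ is $2$-Lipschitz, and $x+r_jK\subset a+2r_jK+b_jB$. Therefore $\|F-A\|\le3b_j$ on $x+r_jK$. With (3), this gives for all $i\ge j$
$$\|M_{r_i}F(x)-A(x)\|\le3b_j,\qquad\|(M_{r_i}F)'(x)h_k-F'(a)h_k\|\le3cb_j/r_i .$$
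Fix an integer $N\ge24/\varepsilon$ and define
$$U_j=\frac1N\sum_{i=j}^{j+N-1}M_{r_i}F .$$
These mappings are Gâteaux smooth and $1$-Lipschitz, and $\|U_j-F\|\le r_j$. Note that $U_{j+1}-U_j=(M_{r_{j+N}}F-M_{r_j}F)/N$. So for $x$ and $a$ as above,
$$\|U_{j+1}(x)-U_j(x)\|\le\frac{6b_j}N,\qquad\|U_i'(x)h_k-F'(a)h_k\|\le3c\,2^N\frac{b_j}{r_j}\quad(i=j,\,j+1).\tag{5}$$

4. **Gluing.** Consider the Gâteaux smooth mappings
$$G_n=U_0+\sum_{j<n}\psi_j\,(U_{j+1}-U_j).$$
Outside $W_0$ we have $G_n=U_0$. Near a point of $W_n$ we have $G_n=U_n$. Near a point of $W_j\setminus W_{j+1}$ with $j<n$ we have $G_n=(1-\psi_j)U_j+\psi_jU_{j+1}$, and there
$$G_n'(x)h=(1-\psi_j(x))U_j'(x)h+\psi_j(x)U_{j+1}'(x)h+\langle\psi_j'(x),h\rangle\big(U_{j+1}(x)-U_j(x)\big).$$
By (4) and (5), $\|G_n'(x)\|\le1+24/N\le1+\varepsilon$ everywhere. Also $\|G_n-F\|\le r_0=\varepsilon$.

   Let $m\ge n$ and $x\in W_n$. The same formulas, and the monotonicity of $b_j/r_j$, show that there is an $a\in E$ with $\|x-a\|\le r_n+b_n$ and
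$$\|G_m(x)-F(x)\|\le r_n,\qquad\|G_m'(x)h_k-F'(a)h_k\|\le(3c\,2^N+24)\frac{b_n}{r_n}.\tag{6}$$
Outside $W_n$ we have $G_m=G_n$. Since $F'(\cdot)h_k$ is uniformly continuous on $E$, it follows from (6) that $(G_n)$ and, for each $k$, $(G_n'(\cdot)h_k)$ converge uniformly on $X$.

   The limit $G$ is $(1+\varepsilon)$-Lipschitz and has continuous derivatives along all $h_k$. So it is Gâteaux smooth. Finally, (6) gives $G=F$ and $G'=F'$ on $E$. ■

### 4.2 A Theorem of Lusin Type

**Theorem 7.** *Let $\mu$ be a finite Borel measure on a separable Banach space $X$.*

(a) *Let $F:X\to Y$ be $L$-Lipschitz and Gâteaux differentiable $\mu$-a.e. Then for every $\varepsilon>0$ there are a compact set $E$ and a Gâteaux smooth $(L+\varepsilon)$-Lipschitz mapping $G:X\to Y$ such that*
$$\mu(X\setminus E)<\varepsilon,\qquad\|G-F\|\le\varepsilon\ \text{ on }X,\qquad G=F\ \text{ and }\ G'=F'\ \text{ on }E .$$

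(b) *If $\mu$ is a nondegenerate Gaussian measure, this conclusion holds for all Lipschitz mappings $X\to Y$ if and only if $Y$ has the Radon–Nikodým property.*

*Proof.* (a) We may assume that $\varepsilon<\mu(X)$. Let $D$ be a Borel set of full measure on which $F'$ exists. For each $h$, the functions
$$a\mapsto\sup_{0<t<1/n}\|t^{-1}(F(a+th)-F(a))-F'(a)h\|$$
are Borel on $D$ and tend to zero as $n\to\infty$. By Egorov's theorem and inner regularity, there is a compact $E\subset D$ with $\mu(X\setminus E)<\varepsilon$ on which the convergence is uniform for each $h$ in a countable dense set. The Lipschitz condition gives (2) for all $h$, and Theorem 6 applies.

(b) Sufficiency follows from (a) and Section 2.2. For necessity, let $u:\mathbb R\to Y$ be Lipschitz and set $F(x)=u(\langle e_1^*,x\rangle)$. The conclusion of (a), together with (D), shows that $F$ is differentiable along $e_1$ almost everywhere. Hence $u$ is differentiable almost everywhere. ■

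### 4.3 Comments

Convolution along a dense sequence of directions was used by Fabian, Whitfield and Zizler [10]. The closest earlier result we know is that of Johanis [15]: Lipschitz mappings on separable spaces can be uniformly approximated by Gâteaux smooth ones with the same constant. Those approximations need not coincide with the given mapping anywhere.

In Theorem 7, $G$ cannot in general be chosen of class $C^1$, even for $X=Y=\ell_2$. Take $F(x)=(|x_n|)$ and a Gaussian measure with independent coordinates. Then $F'(x)=\operatorname{diag}(\operatorname{sign}x_n)$ a.e. These operators are at mutual distance $2$, and each is taken with probability zero. The derivative of a $C^1$ mapping has separable range, so by (D) such a mapping agrees with $F$ only on a null set.

## 5 Fréchet Smooth Substitutes for Functions

For real-valued functions and Gaussian measures, a nonseparable range of the derivative is the only obstruction.

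**Theorem 8.** *Let $\mu$ be a nondegenerate Gaussian measure on a separable Banach space $X$, and let $f:X\to\mathbb R$ be $L$-Lipschitz. The following are equivalent.*

(a) *Some norm separable subset of $X^*$ contains $f'(x)$ for $\mu$-almost all $x$.*

(b) *For every $\varepsilon>0$ there are a compact set $E$ with $\mu(X\setminus E)<\varepsilon$ and an $(L+\varepsilon)$-Lipschitz $C^1$ function $g$ on $X$ with $g=f$ and $g'=f'$ on $E$.*

**Theorem 9.** *Let $X$ be separable. If $X^*$ is separable, then* (b) *holds for every Lipschitz function and every nondegenerate Gaussian measure. If $X^*$ is not separable, there are a nondegenerate Gaussian measure $\mu$ and a convex Lipschitz function $f$ such that $\mu\{f=g\}=0$ for every $C^1$ function $g$.*

Egorov's theorem cannot give Theorem 8, because the Fréchet derivative of $f$ may exist almost nowhere. We use convex duality instead, to pass from an integral bound on $f'$ to a bound on all difference quotients over a large set.

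### 5.1 An Estimate by Convex Duality

Let $Q$ be a compact box in $\mathbb R^n$, and let $\|\cdot\|$ be any norm there. Let $\nu_0,\nu_1$ be absolutely continuous measures on $Q$ with the same finite positive mass. A *plan* is a measure on $Q\times Q$ with marginals $\nu_0$ and $\nu_1$. We use three standard facts: see [20, Chaps. 1 and 3] for the first two and [2, Lemma 5.5.3] for the third.

- **(T1)** The minimum of $\int\|y-x\|\,d\pi$ over plans equals the maximum of $\int v\,d(\nu_1-\nu_0)$ over $1$-Lipschitz $v$.
- **(T2)** For a cost $c(y-x)$ with $c$ smooth and strictly convex, the optimal plan is unique. It is concentrated on the cyclically monotone graph of a map $T$. There is a potential $\psi(x)=\min_{y\in Q}(c(y-x)-\zeta(y))$, with $\zeta$ continuous, for which the minimum is attained at $y=T(x)$ for $\nu_0$-almost all $x$.
- **(T3)** Let $\Phi$ be injective and approximately differentiable on a set of full $\nu_0$-measure. The image of $\nu_0$ under $\Phi$ is absolutely continuous if and only if $\det D\Phi\ne0$ $\nu_0$-a.e. Its density at $\Phi(x)$ is then the density of $\nu_0$ at $x$ divided by $|\det D\Phi(x)|$.

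**Lemma 10.** *Let $m=w\,dx$ on $Q$, where $w$ is positive, continuous and log-concave, and let $\nu_0,\nu_1\le m$. Then there is a plan $\pi$ minimizing $\int\|y-x\|\,d\pi$ whose image under $(x,y)\mapsto(1-t)x+ty$ is at most $m$ for every $t\in[0,1]$.*

*Proof.* Approximate the norm uniformly on $Q-Q$ by smooth strongly convex functions $c$. Weak cluster points of the corresponding optimal plans are optimal for the norm, and the required inequality survives weak limits. So it is enough to prove the inequality for one such $c$.

The potential $\psi$ is locally semiconcave, hence twice differentiable almost everywhere by Alexandrov's theorem. For $\nu_0$-almost all $x$, the function $z\mapsto c(T(x)-z)-\psi(z)$ has a minimum at $x$. Thus
$$T(x)=x+(\nabla c)^{-1}(-\nabla\psi(x)),\qquad H:=\nabla^2c(T(x)-x)\ge\nabla^2\psi(x).$$
It follows that $DT=H^{-1}(H-\nabla^2\psi)$ has nonnegative real eigenvalues. For $T_t=(1-t)I+tT$ with $0<t\le1$, this gives $\det DT_t\ge(\det DT)^t$.

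Each $T_t$ is injective on a set of full $\nu_0$-measure. For $t=1$, apply (T2) in the opposite direction. For $t<1$, suppose that $T_t(x)=T_t(x')$, and put $v=T(x)-x$ and $v'=T(x')-x'$. Cyclical monotonicity gives
$$c(v)+c(v')\le c(tv+(1-t)v')+c(tv'+(1-t)v).$$
By strict convexity $v=v'$, so $x=x'$.

Let $\rho_0$ be the density of $\nu_0$. By (T3), $\det DT>0$ almost everywhere, and the image of $\nu_0$ under $T_t$ has a density $\rho_t$ with $\rho_t(T_tx)\det DT_t(x)=\rho_0(x)$. Log-concavity of $w$ now yields
$$\frac{\rho_t}w(T_tx)\le\Big(\frac{\rho_0}w(x)\Big)^{1-t}\Big(\frac{\rho_1}w(Tx)\Big)^t\le1 .\qquad■$$

We return to a Gaussian measure $\mu$ on $X$. A *cell* is a set of the form $\{x:\langle e_k^*,x\rangle\in\Delta_k,\ k\le N\}$, where the $\Delta_k$ are bounded intervals of positive length.

**Lemma 11.** *Let $f$ be Lipschitz on $X$, let $C$ be a cell, and let $\lambda>0$. Then $f$ is $\lambda$-Lipschitz on a Borel set $A\subset C$ with*
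$$\mu(C\setminus A)\le\frac2\lambda\int_C\|f'\|\,d\mu .$$

*Proof.*

1. **The finite dimensional estimate.** Let $Q$ and $m$ be as in Lemma 10, and for the moment let $f$ be Lipschitz on $\mathbb R^n$. By the Arzelà–Ascoli theorem, some $u$ minimizes $\int|f-u|\,dm$ over the $\lambda$-Lipschitz functions on $Q$. We claim that
$$m\{f\ne u\}\le\frac2\lambda\int\|f'\|\,dm .\tag{7}$$
The sum rule of convex analysis in $L^1(m)$ gives a function $s$ such that $|s|\le1$, $s=\operatorname{sign}(f-u)$ on $\{f\ne u\}$, and
$$\int s\,(v-u)\,dm\le0\qquad\text{for all $\lambda$-Lipschitz }v .$$
Taking $v=u\pm1$ shows that $\nu_0=s^-m$ and $\nu_1=s^+m$ have the same mass $M$. Also $m\{f\ne u\}\le2M$, so we may assume that $M>0$.

   Take $\pi$ from Lemma 10. By (T1), $u(y)-u(x)=\lambda\|y-x\|$ for $\pi$-almost all $(x,y)$. For almost all pairs we also have $s(x)<0<s(y)$. Hence $x\ne y$, $f(x)\le u(x)$ and $f(y)\ge u(y)$.

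   By Lemma 10 and Fubini's theorem, $f$ is differentiable at almost all points of $\pi$-almost every segment $[x,y]$. Therefore
$$\lambda\le\frac{f(y)-f(x)}{\|y-x\|}\le\int_0^1\|f'((1-t)x+ty)\|\,dt\qquad\pi\text{-a.e.}$$
Integration with respect to $\pi$ gives $\lambda M\le\int\|f'\|\,dm$, which proves (7).

2. **Passage to $X$.** Put $\delta=(2/\lambda)\int_C\|f'\|\,d\mu$. We may assume that $\delta<\mu(C)$. For $n\ge N$, give $X_n=P_nX$ the norm of $X$ and define
$$f_n(y)=\int f(y+z-P_nz)\,d\mu(z),\qquad y\in X_n .$$
Then $\sup_{X_n}|f_n-f|\to0$. Let $\mu_n$ be the law of $P_nx$. Independence, Fubini's theorem and dominated convergence give
$$\int_{C\cap X_n}\|f_n'\|\,d\mu_n\le\int_C\|f'\|\,d\mu .$$
Apply (7) to $f_n$ and $\mu_n$ on a large box in $C\cap X_n$. We get a $\lambda$-Lipschitz function $u_n$ on $X$ such that
$$A_n=\{x\in C:\ u_n(P_nx)=f_n(P_nx)\}$$
has measure at least $\mu(C)-\delta-1/n$. Along any subsequence, the upper limit of the sets $A_n$ has measure at least $\mu(C)-\delta>0$.

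   In particular, some $x_0$ with $P_nx_0\to x_0$ belongs to infinitely many $A_n$. Along these indices $u_n(x_0)$ is bounded, so a further subsequence converges pointwise to a $\lambda$-Lipschitz function $u$. Let $A$ consist of the points $x$ that satisfy $P_nx\to x$ and belong to infinitely many sets of this last subsequence. Then $f=u$ on $A$, and $\mu(C\setminus A)\le\delta$. ■

### 5.2 Extension from a Compact Set

A *jet* on a nonempty compact set $E\subset X$ is a pair $J=(f,p)$, where $f:E\to\mathbb R$ is Lipschitz and $p:E\to X^*$ is bounded. Set $|J|=\max\{\operatorname{Lip}f,\ \sup\|p\|\}$.

We call $J$ *admissible* if for every $\delta>0$ there are a finite partition of $E$ into compact sets $E_i$ of diameter at most $\delta$, and functionals $p_i\in p(E_i)$, such that
$$f-p_i\ \text{ is $\delta$-Lipschitz on }E_i,\qquad\|p-p_i\|\le\delta\ \text{ on }E_i .\tag{8}$$
For a $C^1$ function $g$ on $X$, let $J_g=(g,g')|_E$. If $J$ is admissible, then so is $J-J_g$. This follows from the mean value theorem, since the oscillation of $g'$ on small balls centered in $E$ is uniformly small.

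**Lemma 12.** *If $J$ is admissible and $\varepsilon>0$, then $J=J_g$ for some $C^1$ function $g$ on $X$ with $\operatorname{Lip}g\le(1+\varepsilon)|J|$.*

*Proof.* Call a function *cylindrical* if it depends on finitely many continuous linear functionals. A $\lambda$-Lipschitz function $v$ on a compact set can be uniformly approximated there by $\lambda$-Lipschitz cylindrical functions on $X$. Indeed, take
$$\min_a\Big(v(a)+\lambda\max_l|\langle x_l^*,x-a\rangle|\Big),$$
where $a$ runs through a fine finite net, and the finitely many unit functionals $x_l^*$ almost norm all differences of points of the set.

1. **Approximation.** Let $|J|=1$ and $0<\delta<1/2$. We construct a $C^1$ function $g$ with
$$\operatorname{Lip}g\le1+\delta,\qquad|J-J_g|\le2\delta .\tag{9}$$
Take a partition as in (8). Choose $\sigma>0$ so that distinct pieces are at distance at least $8\sigma/\delta$. There are cylindrical functions $\alpha_i,\beta_i$ on $X$ such that:

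   - $\alpha_i-p_i$ is $\delta$-Lipschitz, and $|\alpha_i-f|\le\sigma$ on $E_i$;
   - $\beta_i$ is $(1+\delta)$-Lipschitz, and $|\beta_i-(f+\delta\,d(\cdot,E_i)-4\sigma)|\le\sigma$ on $E$.

   On $E_i$ we have $\beta_i\le\alpha_i-2\sigma$, and $\beta_j\ge\alpha_i+2\sigma$ for $j\ne i$. So the $(1+\delta)$-Lipschitz function
$$u=\min_j\max\{\alpha_j,\beta_j\}$$
equals $\alpha_i$ on the $\sigma/2$-neighborhood of $E_i$.

   Let $V$ be a finite dimensional complement to the common kernel of all the functionals involved. Let $g$ be the convolution of $u$ along $V$ with a smooth probability density supported in the ball of radius $\sigma/4$. Then $g$ is $C^1$ and $(1+\delta)$-Lipschitz, and $|g-f|\le2\sigma$ on $E$.

   Near $E_i$, the function $g-p_i$ coincides with a function that is $\delta$-Lipschitz on $X$. Hence $\|p-g'\|\le2\delta$ on $E_i$, and $f-g$ is $2\delta$-Lipschitz there. For $x$ and $y$ in different pieces, the values of $f-g$ differ by at most $4\sigma\le\delta\|x-y\|$. This proves (9).

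2. **Iteration.** Apply Step 1, after rescaling, to the successive remainders, taking the zero function once a remainder has seminorm zero. We get $C^1$ functions $g_0,g_1,\dots$ with
$$\operatorname{Lip}g_k\le(1+\delta)(2\delta)^k|J|,\qquad|J-J_{g_0+\dots+g_k}|\le(2\delta)^{k+1}|J| .$$
Fix $a\in E$ and set $g=f(a)+\sum_k(g_k-g_k(a))$. The series of derivatives converges uniformly in norm, so $g$ is $C^1$. Moreover $J_g=J$ and $\operatorname{Lip}g\le(1+\delta)(1-2\delta)^{-1}|J|$. It remains to take $\delta$ small. ■

### 5.3 Proofs of the Theorems

*Proof of Theorem 8.* The derivative of a $C^1$ function on $X$ has separable range, so (b) implies (a).

Assume (a), and let $\varepsilon<1$. The functions $\|f'(\cdot)-p\|$, $p\in X^*$, are measurable because $X$ is separable. Together with (a), this shows that $f'$ is Bochner integrable.

Let $\mathcal C_j$ be the partition of $X$ into the cells defined by dyadic intervals of length $2^{-j}$ in the first $j$ coordinates. These partitions refine one another and generate the Borel $\sigma$-field up to null sets. Let $p_C$ be the mean of $f'$ over $C$. By the martingale convergence theorem, for every $k\ge1$ there is a $j$ with
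$$\sum_{C\in\mathcal C_j}\int_C\|f'-p_C\|\,d\mu<4^{-k-1}\varepsilon .$$
Apply Lemma 11 to $f-p_C$ with $\lambda=2^{-k}$, and then Chebyshev's inequality. We get Borel sets $A_C\subset C$ on which $f'$ exists, $\|f'-p_C\|\le2^{-k}$, and $f-p_C$ is $2^{-k}$-Lipschitz. The complement of their union has measure less than $\frac34\,2^{-k}\varepsilon$.

By separability and inner regularity, there is a compact set $E^k$ with $\mu(X\setminus E^k)<2^{-k}\varepsilon$ that is a finite disjoint union of compact sets of diameter at most $2^{-k}$, each contained in some $A_C$.

Set $E=\bigcap_kE^k$. Then $\mu(X\setminus E)<\varepsilon$. The pieces of $E^k$ partition $E$, and (8) holds for $p=f'$, $\delta=2^{1-k}$ and any $p_i\in f'(E_i)$. So the jet $(f,f')|_E$ is admissible, with seminorm at most $L$. Lemma 12 gives (b). ■

*Proof of Theorem 9.* The first statement follows from Theorem 8. Suppose that $X^*$ is not separable.

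1. **The function.** For some $\theta>0$ the dual ball contains an uncountable set with mutual distances greater than $\theta$. The weak\* topology of the ball has a countable base. After discarding countably many points, we therefore get such a set $D$ with no weak\* isolated points. Let $(z_n)_{n\ge0}$ be dense in the unit ball of $X$.

   We choose $p_s\in D$ and $x_s\in B$ for all finite binary words $s$, by induction on the length $|s|$. The initial $p_\emptyset$ is arbitrary. Put
$$V_n=\{z_0,\dots,z_n\}\cup\{x_r:\ |r|<n\}.$$
For $|s|=n$, take distinct $p_{s0},p_{s1}\in D$, and then $x_s$, so that
$$|\langle p_{si}-p_s,v\rangle|\le\theta\,8^{-n-1}\quad(v\in V_n,\ i=0,1),\qquad\langle p_{s0}-p_{s1},x_s\rangle>\theta .$$
Along each infinite binary word $\sigma$, the functionals converge weak\* to some $p_\sigma$. If $s$ is the longest common initial word of $\sigma\ne\tau$ and $|s|=n$, then
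$$|\langle p_\sigma-p_\tau,x_s\rangle|\ge\theta/2,\qquad|\langle p_\sigma-p_\tau,v\rangle|\le\theta\,8^{-n}\quad(v\in V_n).\tag{10}$$
Thus $\sigma\mapsto p_\sigma$ is weak\* continuous, and its values are at mutual distances at least $\theta/2$. Set $f(x)=\max_\sigma\langle p_\sigma,x\rangle$. Wherever $f'(x)$ exists, it equals the maximizing $p_\sigma$.

2. **The measure.** Let $\gamma_n,\gamma_s$ be independent standard normal variables. The series
$$Z=\sum_n2^{-n}\gamma_nz_n+\sum_s4^{-|s|}\gamma_sx_s$$
converges absolutely almost surely. Its law $\mu$ is a nondegenerate Gaussian measure.

   Fix $\sigma$, and let $\Omega$ be the event $\langle p_\sigma,Z\rangle=f(Z)$. Choose words $\tau_n$ whose longest common initial word with $\sigma$ has length $n$. By (10), the standard deviation of $\langle p_\sigma-p_{\tau_n},Z\rangle$ is at least $4^{-n}\theta/2$, while its coefficient at any fixed one of the variables $\gamma$ is $O(8^{-n})$.

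   After normalization we get standard normal variables $\ell_n$ that tend to zero weakly in $L^2$. They are nonnegative on $\Omega$, so $\mathbb E(1_\Omega|\ell_n|)=\mathbb E(1_\Omega\ell_n)\to0$. For every $\delta>0$,
$$\mathbb P(\Omega)\le\mathbb P(|\ell_n|\le\delta)+\delta^{-1}\mathbb E(1_\Omega|\ell_n|)\le\delta+o(1).$$
Hence $\mathbb P(\Omega)=0$, and $f'$ takes each value $p_\sigma$ with probability zero.

3. **Conclusion.** If $g$ is $C^1$, the separable set $g'(X)$ contains at most countably many $p_\sigma$. Therefore $\mu\{f'=g'\}=0$. By (D), $\mu\{f=g\}=0$. ■

### 5.4 Comments

Separability of the range of the derivative also appears in the theorem of Lindenstrauss and Preiss [16]. It gives Fréchet differentiability of Lipschitz functions outside $\Gamma$-null sets in spaces such as $c_0$, but that conclusion fails in $\ell_2$. Theorem 9 covers all spaces with separable dual, at the price of changing the function on a small set.

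The closest earlier work is that of Ambrosio, Bruè and Trevisan [1] and Shaposhnikov [21], who approximate Gaussian Sobolev functions in Lusin's sense by *Lipschitz* functions. Their estimates concern Hilbert and Cameron–Martin distances. Lemma 11 is an estimate of the same kind for an arbitrary norm. It serves only as a tool here, and we claim no priority for it.

Lemma 10 is McCann's displacement convexity argument [18], combined with a limiting procedure from [20, Chap. 4]. Interpolations with bounded density were used to prove Poincaré inequalities by Rajala [19]. For $C^1$ extension from closed sets under smoothness assumptions on the space, see [14]. The tree of functionals in the proof of Theorem 9 follows Stegall [22].

Applied to each coordinate, Theorem 8 gives Lipschitz $C^1$ substitutes for mappings into $\mathbb R^m$ whose coordinates satisfy (a). This covers finitely many Lipschitz equality constraints on a space with separable dual. We have not settled whether a separable range of the derivative suffices for a $C^1$ substitute when $Y$ is infinite dimensional.
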